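# Accelerated Coordinate Descent with Random Reshuffling: Stability Threshold and Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated coordinate descent (ACD) is a basic method for large, ill-conditioned learning problems. Its guarantees assume that coordinates are sampled independently, whereas implementations of coordinate methods often visit them in a fresh random order in every epoch. This paper asks whether ACD keeps its guarantees under such random reshuffling, and shows that it does not. For every sufficiently large condition number $\kappa$, we construct a smooth strongly convex function on which the expected error of reshuffled ACD, with its standard parameters, grows exponentially. The growth also holds with high probability for an exponentially long time. We then locate the boundary of stability up to absolute constants: the damping of the momentum per epoch must be at least of the order of the squared normalized step size. Consequently, the best choice of step size and momentum gives a worst-case convergence rate of $\Theta(\kappa^{-2/3})$ per epoch, against $\kappa^{-1/2}$ for independent sampling. All constants are independent of the dimension.

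## 1 Introduction

Many problems in machine learning are solved by updating one variable at a time. Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, and let $\kappa=L/\mu$. Randomized coordinate descent halves the error in $O(\kappa)$ epochs, where an epoch consists of $n$ coordinate updates. Nesterov [1] showed that momentum reduces this to $O(\sqrt\kappa)$. The resulting method, accelerated coordinate descent (ACD), underlies fast solvers for linear systems and regularized empirical risk minimization [2–5].

These guarantees require each coordinate to be drawn independently of the past. A common alternative is *random reshuffling*, in which every epoch follows a new uniformly random permutation. Without momentum, reshuffling is often faster in experiments [6], and it is provably faster on several classes of quadratics [7, 8, 10]. This raises a natural question:

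> Does ACD converge under random reshuffling, and does it still accelerate?

To our knowledge, neither a convergence guarantee nor a counterexample was known for smooth strongly convex functions.

The difficulty is that reshuffling biases the sampled gradient. When a coordinate is queried, the other coordinates may have been updated in the current epoch, but the queried one has not. On average, this multiplies the gradient by a matrix that depends on the local Hessian. The Hessian of a non-quadratic function varies with position, so the product need not be the gradient of any function. It can then supply energy along a closed orbit. Acceleration relies on weak damping, which lets this energy accumulate.

**Contributions:** We answer both parts of the question. Below, $\gamma$ is the step size and $\tau$ is the damping of the momentum per epoch. The standard choice is $\gamma=1/L$ and $\tau=\kappa^{-1/2}$.

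- **Divergence:** With the standard parameters and large $\kappa$, the expected error can grow exponentially in every dimension $n\ge4$ (Corollary 1). More generally, this happens whenever $\tau$ and $\gamma\mu$ are below a small multiple of $\min\{\gamma L,1\}^2$ (Theorem 1).
- **Stability threshold:** If $\tau$ is small but exceeds a large multiple of $(\gamma L)^2$, the method converges linearly on every smooth strongly convex function (Theorem 2).
- **$\Theta(\kappa^{2/3})$ complexity:** Reducing the step size by a factor of order $\kappa^{1/3}$ gives relative accuracy $\epsilon$ in $O(\kappa^{2/3}\log(1/\epsilon))$ epochs. No choice of $(\gamma,\tau)$ improves this rate by more than a constant factor (Theorem 3).

## 2 Related Work

Our results connect to four lines of work. Table 1 compares the relevant guarantees.

• **Accelerated Coordinate Methods:** ACD was introduced in [1] and developed in [2–5], all with independent sampling. We study the constant-parameter form of Lin, Lu and Xiao [4]. Accelerated methods for cyclic orders use different updates [13, 14], and their guarantees do not apply to ACD with a changed order.

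• **Sampling Without Replacement:** Reshuffled coordinate descent without momentum is analyzed in [7–11], and [12] gives recent results on reshuffled stochastic gradient descent. Closest to our mechanism is the work of Sun, Luo and Ye [9]. They show that, on a quadratic, the mean of one reshuffled epoch is a gradient step with a symmetric, Hessian-dependent preconditioner. Our counterexample makes such a preconditioner vary along the trajectory. Our expansion of an epoch follows the backward error analysis used for stochastic gradient descent in [20]. Our upper bound uses a transposition coupling, as in Nagaraj, Jain and Netrapalli [19].

• **Limits of Momentum:** The heavy-ball method can cycle on smooth strongly convex functions [15], and no tuning makes it accelerate on that class [16]. Nesterov's method can diverge when it is run with sampled gradients of a finite sum [17]. In our setting the method provably accelerates with independent sampling, and the sampling rule alone causes the failure.

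• **Dynamical Systems:** Hu, Seiler and Rantzer [18] analyze randomized optimization methods as jump systems with quadratic Lyapunov functions. We use such a function to control the stiff directions of our example, together with a standard drift argument [22]. It is classical in mechanics that a small circulatory force destabilizes two oscillators of equal frequency [21]. We show that reshuffling can produce such a force from a convex potential.

**Table 1:** Worst-case guarantees for large $\kappa$, omitting the factor $\log(1/\epsilon)$.

| Method | Sampling | Reference | Epochs |
|---|---|---|---|
| Coordinate descent | Independent | [1] | $O(\kappa)$ |
| ACD | Independent | [1, 2, 4, 5] | $O(\sqrt\kappa)$ |
| ACD, standard parameters | Reshuffled | **Ours** | Diverges in expectation |
| ACD, best parameters | Reshuffled | **Ours** | $\Theta(\kappa^{2/3})$ |

## 3 Preliminaries and Problem Setup

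**Notations:** We write $|\cdot|$ for the Euclidean norm and $e_j$ for the coordinate vectors. For a matrix $T$, $\operatorname{diag}T$ is its diagonal part. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $O(\cdot)$, $\lesssim$, $\asymp$ hide such constants. The class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient.

### 3.1 Accelerated Coordinate Descent

> **Algorithm 1: Reshuffled ACD**
>
> **Input:** initial point $x_0$, step size $\gamma>0$, damping $\tau\in(0,1]$. Set $\theta=\tau/n$ and $z_0=x_0$.
>
> For each epoch $k=0,1,\dots$, draw an independent uniform permutation $(i_{kn},\dots,i_{kn+n-1})$ of $\{1,\dots,n\}$. For $m=kn,\dots,kn+n-1$, set
>
> 1. $y_m=(x_m+\theta z_m)/(1+\theta)$ and $g_m=\partial_{i_m}f(y_m)$;
> 2. $x_{m+1}=y_m-\gamma g_me_{i_m}$;
> 3. $z_{m+1}=(1-\theta)z_m+\theta y_m-(\gamma/\tau)g_me_{i_m}$.

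In terms of the velocity $v_m:=n(y_m-x_m)=\tau(z_m-y_m)$, the algorithm starts from $v_0=0$ and reads

$$
v_{m+1}=\beta v_m-\alpha g_me_{i_m},\qquad y_{m+1}=y_m-\gamma g_me_{i_m}+\frac{v_{m+1}}n, \tag{3.1}
$$

where $\beta=\frac{1-\theta}{1+\theta}$ and $\alpha=\gamma\frac{1-\tau}{1+\theta}$. Note that $\tau\le n(1-\beta)\le2\tau$ and $0\le\alpha\le\gamma$. If $\tau\le1/4$, then $\alpha\ge\gamma/2$.

### 3.2 Worst-Case Rate

Let $\Delta_k:=f(x_{kn})-\min f$ be the error after $k$ epochs.

**Definition 1 (Worst-case rate).** For given $n,\mu,L$, let

$$
\operatorname{Rate}(\gamma,\tau):=\inf_{f\in\mathcal F_{\mu,L},\ x_0}\ \liminf_{k\to\infty}\ -\frac1k\log\mathbb E\Delta_k .
$$

Suppose that the indices $i_m$ were independent and uniform. Then the standard parameters would give $\mathbb E\Delta_k\le2e^{-k/\sqrt\kappa}\Delta_0$ [4], and hence a rate of at least $\kappa^{-1/2}$. This is our benchmark.

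## 4 Divergence under Random Reshuffling

The following theorem is our main negative result. Its complete proof is in Appendix B.

**Theorem 1 (Divergence).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, and let $p$ satisfy*

$$
C\sqrt{\max\{\tau,\gamma\mu\}}\le p\le c\min\{\gamma L,1\}.
$$

*Then there are a real-analytic $f\in\mathcal F_{\mu,L}$ and a point $x_0$ with $\Delta_0>0$ such that Algorithm 1 satisfies:*

*(a) For every $K$, with probability at least $(1-e^{-c/p})^K$, we have $\Delta_k\ge e^{cp^2k}\Delta_0$ for all $C/p^2\le k\le K$.*

*(b) $\mathbb E\Delta_k\ge e^{cp^2k}\Delta_0$ for all $k\ge C/p^2$.*

**Proof sketch.** We split $\mathbb R^4$ into a nearly flat plane, with coordinate $s\in\mathbb C$, and a stiff plane with curvature about $p/\gamma$. In the flat plane, the iterates oscillate with a small frequency $\omega$ per epoch.

The expected gradient sampled during an epoch contains an extra term, which is proportional to the diagonal of the Hessian times the gradient. We let the stiff curvature depend on the direction of $s$, so that this term acquires a component perpendicular to $s$. The mean motion is then approximately

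$$
\ddot s=-\omega^2(1+c_1p-\mathrm ic_2p)\,s,\qquad c_1,c_2\asymp1 .
$$

One circular mode of this equation grows at a rate of order $p\omega$. The competing damping is $O(\tau+\omega^2)$, so growth wins when $\omega$ is a small multiple of $p$. A drift inequality keeps the stiff directions small, and martingale bounds control the fluctuations. ∎

Taking $p\asymp\kappa^{-1/4}$ gives the following consequence.

**Corollary 1 (Standard parameters).** *Let $n\ge4$, $\kappa\ge C$, $\gamma=1/L$ and $\tau=\kappa^{-1/2}$. For some $f\in\mathcal F_{\mu,L}$ and some non-optimal $x_0$,*

$$
\mathbb E\Delta_k\ge e^{ck/\sqrt\kappa}\Delta_0\qquad\text{for all }k\ge C\sqrt\kappa .
$$

*With probability at least $1-e^{-c\kappa^{1/4}}$, the same bound holds for $\Delta_k$ itself for all $C\sqrt\kappa\le k\le e^{c\kappa^{1/4}}$.*

The error thus grows on the time scale on which it would decay under independent sampling, and the growth is not caused by rare permutations. Theorem 1 also shows that replacing $L$ by a fixed multiple of $L$ in the standard parameters does not help once $\kappa$ is large.

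## 5 Convergence and Complexity

### 5.1 Stability Threshold

The condition $\tau\lesssim(\gamma L)^2$ in Theorem 1 is sharp up to constants. The next result is proved in Appendix C.

**Theorem 2 (Convergence).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $C(\gamma L)^2\le\tau\le c$. Then, for every $f\in\mathcal F_{\mu,L}$, every $x_0$ and every $k$,*

$$
\mathbb E\Delta_k\le4\exp\big(-ck\min\{\tau,\gamma\mu/\tau\}\big)\Delta_0 .
$$

**Proof sketch.** We use an energy of the usual form and account for the sampling bias over a whole epoch. Let $D$ be the sum of the squared partial derivatives queried in the epoch. The gradient steps dissipate an amount of order $\gamma D$, and the damping dissipates an amount of order $\tau|v|^2/\gamma$. A transposition coupling shows that the harmful part of the bias is of order $\gamma L\sqrt D\,|v|$. The two dissipation terms absorb it when $\tau\gtrsim(\gamma L)^2$. ∎

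### 5.2 Optimal Tuning

**Theorem 3 (Complexity).** *For $n\ge4$ and $\kappa\ge C$,*

$$
c\,\kappa^{-2/3}\le\sup_{\gamma>0,\ \tau\in(0,1]}\operatorname{Rate}(\gamma,\tau)\le C\kappa^{-2/3}.
$$

*The left inequality is achieved by $\gamma=c_0\kappa^{-1/3}/L$ and $\tau=\sqrt{\gamma\mu}$, for a small absolute constant $c_0$.*

**Proof sketch.** On the quadratic $\mu|x|^2/2$, the rate is at most of order $\min\{\sqrt{\gamma\mu},\gamma\mu/\tau\}$. Stability requires $\tau\gtrsim(\gamma L)^2$. These constraints balance at $\gamma L\asymp\kappa^{-1/3}$, where Theorem 2 applies. Appendix D gives the details. ∎

The optimal tuning keeps the standard formulas and replaces $L$ by a multiple of $L\kappa^{1/3}$.

## 6 Discussion

### 6.1 Exact Coordinate Constants

ACD is often run with the exact Lipschitz constant of each partial derivative. Corollary 1 extends to this case. Add to our function the convex term

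$$
\sum_{j=1}^nK_j\,\delta\Big(\sqrt{\delta^2+x_j^2}-\delta\Big),
$$

where $K_j\in[0,L]$ is chosen by continuity so that $\sup_x\partial_j^2f(x)=L$.

The added term is nonnegative, and its partial derivative in $x_j$ vanishes at $x_j=0$. It changes each partial derivative by at most $L\delta$. For small $\delta$, this change is absorbed by the remainder in (B.4), so the proof is unaffected. The new function lies in $\mathcal F_{\mu,2L}$, and all its coordinate constants equal $L$. For $n\ge5$, its strong convexity constant is exactly $\mu$.

### 6.2 Scope of the Results

Theorem 1 gives divergence in expectation, and growth with high probability over an exponentially long horizon. It does not assert almost sure divergence. We have not optimized the constants, and the required condition number is large.

Theorem 3 concerns Algorithm 1 with constant parameters. It is not a lower bound for all methods, since one can spend each epoch computing a full gradient and then apply Nesterov's method.

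## 7 Conclusions and Discussion

Independent sampling is essential to the guarantee of ACD. Under random reshuffling, the standard method can diverge, and the best tuning changes the exponent of $\kappa$ from $1/2$ to $2/3$. It would be interesting to know whether Theorem 2 holds with $L$ replaced by the largest coordinate constant. Time-varying momentum schedules are another direction for future work.

## A Preliminaries

Unrolling (3.1) from any state $(y_0,v_0)$ gives

$$
v_m=\beta^mv_0-\alpha\sum_{l<m}\beta^{m-l-1}g_le_{i_l},\qquad
y_m=y_0+b_mv_0-\sum_{l<m}h_{m-l}\,g_le_{i_l}, \tag{A.1}
$$

where $b_m=\frac1n\sum_{j=1}^m\beta^j$ and $h_d=\gamma+\frac\alpha n\sum_{j=0}^{d-1}\beta^j$. For $m,d\le n$, we have $0\le b_m\le1$, $\gamma\le h_d\le2\gamma$, and

$$
\beta^m=1+O(\tau),\qquad b_m=\frac mn+O(\tau),\qquad h_d=\gamma+\frac{\alpha d}n+O(\gamma\tau). \tag{A.2}
$$

We also use the Azuma–Hoeffding inequality. If $S_k$ is a real martingale with $S_0=0$ and increments bounded by $b$, then $\mathbb P(\max_{k\le N}S_k\ge x)\le e^{-x^2/(2Nb^2)}$ for all $x>0$.

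## B Proof of the Divergence Result (Theorem 1)

We first fix an absolute constant $\eta$, as described below. We then fix a sufficiently small constant $r$, and finally choose the constants of Theorem 1 in terms of $r$. In Sections B.1–B.3, implied constants may depend on $\eta$ but not on $r$, $p$ or $n$. Set

$$
\sigma=p/\gamma,\qquad q=\alpha\sigma,\qquad\omega=r^2p,\qquad\varepsilon=\omega^2/q .
$$

By the hypothesis of the theorem, we may assume that $p\le r^6$, that $p$ is as small as needed in terms of $r$, and that

$$
\tau\le\omega^2,\qquad\gamma\mu\le\omega^2/2,\qquad\sigma\le2L/3 .
$$

In particular, $p/2\le q\le p$ and $\varepsilon\asymp r^4p$.

### B.1 The Objective Function

Identify $\mathbb R^2$ with $\mathbb C$, and let $\phi_j=e^{\mathrm i\pi j/4}$ for $j=1,\dots,4$. Then $\sum_j\phi_j^2=\sum_j\phi_j^4=0$. Define $U:\mathbb R^4\to\mathbb C$ by

$$
Uy=\frac1{\sqrt2}\sum_j\phi_jy_j,\qquad\text{so that}\qquad(U^\top s)_j=\frac{\operatorname{Re}(\bar\phi_js)}{\sqrt2},\qquad UU^\top=I .
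$$

Thus $P=U^\top U$ and $\Pi=I-P$ are orthogonal projections, and $P_{jl}=\frac12\cos\frac{\pi(j-l)}4$. We write $s=Uy$ for the flat component of $y$ and $t=\Pi y$ for the stiff component.

Consider the function

$$
\Phi(R,S,t)=\frac{\sum_j\operatorname{Im}(S^2\bar\phi_j^2)\,t_j^2}{R^2+|S|^2+|t|^2},\qquad(R,S,t)\in\mathbb R\times\mathbb C\times\mathbb R^4 .
$$

It is homogeneous of degree two and analytic away from the origin, so its Hessian is bounded there. Fix $\eta\in(0,1/2]$ such that $\eta\|\nabla^2\Phi\|\le1$, and define

$$
F(y)=\frac\varepsilon2|s|^2+\frac12|t|^2+\frac\eta2\Phi(\sqrt\varepsilon\,r,\sqrt\varepsilon\,s,t),\qquad
f(x)=\sigma F(x_1,\dots,x_4)+\frac\mu2\sum_{j>4}x_j^2 .
$$

Then

$$
\tfrac12(\varepsilon P+\Pi)\preceq\nabla^2F\preceq\tfrac32(\varepsilon P+\Pi).
$$

Since $\sigma\varepsilon/2=\omega^2/(2\alpha)\ge\mu$ and $3\sigma/2\le L$, we have $f\in\mathcal F_{\mu,L}$. Its minimum is $f(0)=0$, and $F(y)\ge\varepsilon|Uy|^2/4$. The coordinates $j>4$ will start at zero and remain there, so we drop them from the notation.

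Define

$$
\varrho(s)=\sqrt{r^2+|s|^2},\qquad\psi_j(s)=\frac{\operatorname{Im}(s^2\bar\phi_j^2)}{\varrho(s)^2},\qquad T(s)=\Pi\operatorname{diag}\big(1+\eta\psi_j(s)\big)\Pi .
$$

We have $UT(s)=0$ and $\frac12\Pi\preceq T(s)\preceq\frac32\Pi$. The derivative of $T$ at $s$ has norm $O(1/\varrho(s))$, and $\varrho$ is $1$-Lipschitz.

**Lemma 1 (Gradient and circulation).** *For all $y\in\mathbb R^4$,*

$$
\nabla F(y)=\varepsilon U^\top s+T(s)t+O\Big(\frac{|t|^2}{\varrho(s)}+\frac{|t|^3}{\varepsilon\varrho(s)^2}\Big), \tag{B.1}
$$

$$
U\big(\operatorname{diag}T(s)\big)U^\top s=\Big(\frac12-\frac{\mathrm i\eta}8\Big)s+O(r). \tag{B.2}
$$

*Proof.* The last term of $F$ equals $\frac\eta2(1+\zeta)^{-1}\sum_j\psi_j(s)t_j^2$, where $\zeta=|t|^2/(\varepsilon\varrho^2)$. Its gradient in $s$ is $O(|t|^2/\varrho)$. Its gradient in $t$ is $\eta(\psi_jt_j)_j+O(\zeta|t|)$. This proves (B.1).

With indices taken modulo four, we have $\Pi_{jj}^2=1/4$, $\Pi_{j,j\pm1}^2=1/8$, $\Pi_{j,j+2}=0$ and $\psi_{j+1}=-\psi_{j-1}$. Hence $T_{jj}=\frac12+\frac\eta4\psi_j$. Moreover, $\sum_j\psi_j=0$ and $\sum_j\psi_j\phi_j^2=-2\mathrm is^2/\varrho^2$. Therefore

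$$
U\operatorname{diag}(\psi_j)U^\top s=\frac14\sum_j\psi_j\,(s+\phi_j^2\bar s)=-\frac{\mathrm i}2\,\frac{|s|^2}{\varrho^2}\,s .
$$

Since $|s|r^2/\varrho^2\le r/2$, this proves (B.2). ∎

### B.2 Single Epoch Analysis

Let $m_j\in\{0,\dots,n-1\}$ be the step of the epoch at which coordinate $j$ is updated. For $j\ne l$, the number

$$
\bar h:=\mathbb E\big[\sigma h_{m_j-m_l}\mathbf 1\{m_l<m_j\}\big]
$$

does not depend on $j,l$ and lies in $[p/2,p]$. Let $\chi$ be the square root of $1+\bar h(\frac12-\frac{\mathrm i\eta}8)$ with positive real part. Then $1\le|\chi|\le1.1$. Put

$$
\lambda=-\omega\operatorname{Im}\chi\asymp p\omega,\qquad\Lambda_\pm=e^{\pm\mathrm i\omega\chi},\qquad\text{so that}\quad|\Lambda_\pm|=e^{\pm\lambda}.
$$

For a state $(y,v)$ and a scale $A\ge1$, write $T=T(s)$ and define

$$
\nu=\frac{Uv}\omega,\qquad Z_\pm=\chi s\mp\mathrm i\nu,\qquad\hat t=\frac{\Pi y}{\varepsilon A},\qquad\hat w=\frac{\Pi v}{\sqrt q\,\varepsilon A},
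$$

$$
W=\hat t^\top T\hat t+|\hat w|^2-\sqrt q\,\Big(\frac pq+\frac1n\Big)\hat t^\top T\hat w .
$$

The variables $Z_\pm$ are the two circular modes of the flat plane. The quantity $W$ is an energy for the stiff plane, and $W\asymp|\hat t|^2+|\hat w|^2$ because $p$ is small. We call the state *$A$-regular* if

$$
|s|+|\nu|\le10A,\qquad\varrho(s)\ge rA/10,\qquad W\le2r^2 .
$$

**Lemma 2 (One epoch).** *Start an epoch from an $A$-regular state, and mark the values at its end by a prime, using the same scale $A$. Then:*

*(a) $Z_\pm'=\Lambda_\pm Z_\pm\mp\mathrm iM+O(rp\omega A)$, where $\mathbb EM=0$ and $|M|\lesssim\omega\sqrt p\,A$.*

*(b) $|W'-W|\lesssim p$. If $W\ge r^2$, then $\mathbb EW'-W\le-cr^2p$.*

*Proof.* **Step 1: the queried gradients.** Write the partial derivative of $F$ queried in coordinate $j$ as $\varepsilon AG_j$, and let $G^0=U^\top s/A+T\hat t$. Regularity gives $|G^0|\lesssim1$ and $|\hat t|+|\hat w|\lesssim r$.

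Suppose that the values $G_l$ queried before step $m$ are $O(1)$. By (A.1),

$$
|U(y_m-y)|\lesssim\omega A,\qquad|\Pi(y_m-y)|\lesssim\sqrt p\,\varepsilon A . \tag{B.3}
$$

It follows that $|\Pi y_m|\lesssim r\varepsilon A$, that $\varrho(Uy_m)\gtrsim rA$, and that $\|T(Uy_m)-T\|\lesssim\omega/r=rp$. The remainder in (B.1) at $y_m$ is therefore $O(r\varepsilon^2A)$, and

$$
\nabla F(y_m)=\varepsilon AG^0+T(y_m-y)+O(rp\,\varepsilon A). \tag{B.4}
$$

In particular, the next queried value is also $O(1)$. Induction over the four coordinates shows that (B.3) and (B.4) hold throughout the epoch, and that $G=G^0+O(\sqrt p)$.

Let $u_j=m_j/n$, whose mean is $\bar u=\frac12-\frac1{2n}$. Substituting (A.1) and (A.2) into (B.4) gives

$$
G_j=G_j^0+\sqrt q\,u_j(T\hat w)_j-\sum_{l:\,m_l<m_j}\sigma h_{m_j-m_l}T_{jl}G^0_l+O(rp). \tag{B.5}
$$

The sum never contains $l=j$. Hence

$$
\mathbb EG=G^0+\sqrt q\,\bar u\,T\hat w-\bar h\,(T-\operatorname{diag}T)G^0+O(rp).
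$$

Apply $U$, and use $UT=0$, $|T\hat t|\lesssim r$, (B.2) and $A\ge1$. This yields

$$
A\,U\,\mathbb EG=\chi^2s+O(rpA). \tag{B.6}
$$

**Step 2: the flat plane.** Recall that $q\varepsilon=\omega^2$ and $\tau\le\omega^2$. Equations (A.1) and (A.2) give

$$
s'=s+\omega\nu+O(\omega^2A),\qquad\nu'=\nu-\omega A\,UG+O(\omega^2A).
$$

Set $M=-\omega A\,U(G-\mathbb EG)$, so that $|M|\lesssim\omega\sqrt pA$. By (B.6) and $\omega^2\le rp\omega$,

$$
Z'_\pm=(1\pm\mathrm i\omega\chi)Z_\pm\mp\mathrm iM+O(rp\omega A).
$$

Since $\Lambda_\pm=1\pm\mathrm i\omega\chi+O(\omega^2)$, part (a) follows.

**Step 3: the stiff plane.** We have $\Pi G^0=T\hat t$. Equations (A.1), (A.2) and (B.5) give

$$
\begin{aligned}
\hat t'&=\hat t+\sqrt q\,\hat w-\Pi\operatorname{diag}\big(p+q(1-u_j)\big)G^0+O(p^{3/2}),\\
\hat w'&=\hat w-\sqrt q\,T\hat t-q\,\Pi\operatorname{diag}(u_j)T\hat w+O(p^{3/2}).
\end{aligned}
$$

Replacing $T(s')$ by $T$ in $W'$ costs $O(r^3p)$. In the increment of $\hat t^\top T\hat t+|\hat w|^2$, the terms of order $\sqrt q$ cancel. The cross term of $W$ changes by $O(p)$. Thus $|W'-W|\lesssim p$.

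Using $1-2\bar u=1/n$, the expected increment of $\hat t^\top T\hat t+|\hat w|^2$ is

$$
-\Big(2p+\frac qn\Big)|T\hat t|^2+\frac qn\,\hat w^\top T\hat w+O(p^{3/2}).
$$

The increment of the cross term is

$$
-\Big(p+\frac qn\Big)\big(\hat w^\top T\hat w-|T\hat t|^2\big)+O(p^{3/2}).
$$

Adding the two and using $p\le r^6$, we obtain

$$
\mathbb EW'-W=-p\big(|T\hat t|^2+\hat w^\top T\hat w\big)+O(r^3p)\le-cpW+Cr^3p .
$$

For small $r$, this proves (b). ∎

### B.3 Growth over One Stage

A *stage* consists of $N=\lceil1/\lambda\rceil\asymp1/(p\omega)$ epochs. We call a state *good* if, with $A:=|Z_+|$,

$$
A\ge1,\qquad|Z_-|\le A/4+1,\qquad W\le r^2\ \text{ at scale }A .
$$

**Lemma 3 (One stage).** *Start a stage from a good state with scale $A$. There is $c_r>0$, depending only on $r$, such that the following hold with probability at least $1-e^{-c_r/p}$:*

*(a) $|s|\ge(0.55A-1)/2.2$ and $|\nu|\le10A$ at every epoch boundary of the stage.*

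*(b) The final state is good, with scale at least $2.6A$.*

*Proof.* Index the epoch boundaries by $k=0,\dots,N$, and compute $W_k$ at scale $A$. Let $k_*$ be the first $k$ at which one of the inequalities

$$
|Z_{\pm,k}-\Lambda_\pm^kZ_{\pm,0}|\le A/10,\qquad W_k\le2r^2 \tag{B.7}
$$

fails, with $k_*=\infty$ if none does. For $k\le N$ with $k<k_*$, we have

$$
0.9A\le|Z_{+,k}|\le3A,\qquad|Z_{-,k}|\le0.35A+1 .
$$

Since $s=(Z_++Z_-)/(2\chi)$ and $|\nu|=|Z_+-Z_-|/2$, the bounds in (a) hold at these times. The state is also $A$-regular. Indeed, $\varrho(s)\ge r\ge rA/10$ if $A\le10$, and $|s|\ge A/5$ otherwise. Thus Lemma 2 applies to every epoch that starts before $k_*$. We set all martingale increments to zero from time $k_*$ onward.

*The flat plane.* For $k\le\min\{k_*,N\}$, Lemma 2(a) gives

$$
Z_{\pm,k}-\Lambda_\pm^kZ_{\pm,0}=\mp\mathrm i\Lambda_\pm^k\sum_{l<k}\Lambda_\pm^{-l-1}M_l+O(Nrp\omega A).
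$$

The remainder is $O(rA)$, which is at most $A/20$ for small $r$. All the powers of $\Lambda_\pm$ have modulus at most $3$, and $N\omega^2p\lesssim\omega$. Apply Azuma–Hoeffding to the real and imaginary parts of the sums. Outside an event of probability $8e^{-c/\omega}$, the first inequality in (B.7) holds for both signs up to and including time $\min\{k_*,N\}$.

*The stiff plane.* Suppose that $k_*\le N$ and $W_{k_*}>2r^2$. Let $k_0$ be the last earlier time with $W_{k_0}\le r^2$. Then $W_{k_0+1}\le3r^2/2$. Each of the remaining $d=k_*-k_0-1\ge1$ epochs has conditional drift at most $-cr^2p$. The centered increments of $W$ over these epochs must therefore sum to at least $r^2/2+cr^2pd$.

These increments are $O(p)$. For fixed $k_0$ and $d$, the probability of such a sum is at most

$$
\exp\Big(-\frac{(r^2/2+cr^2pd)^2}{Cdp^2}\Big)\le e^{-c'r^4/p}.
$$

A union bound gives $\mathbb P(k_*\le N)\le8e^{-c/\omega}+N^2e^{-c'r^4/p}$. This is at most $e^{-c_r/p}$ when $p$ is small in terms of $r$.

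*The final state.* Suppose that $k_*=\infty$. The new scale is $A'=|Z_{+,N}|\ge(e-0.1)A\ge2.6A$. Also, $|Z_{-,N}|\le0.35A+1\le A'/4+1$. At scale $A'$, the stiff energy is at most $2r^2(A/A')^2\le r^2$. This proves (b). ∎

### B.4 Combining the Stages

We now regard $r$ as an absolute constant, so that $N\asymp p^{-2}$. Choose $x_0=U^\top s_0$ with $s_0=1/|\chi|$. Since $v_0=0$, we have $|Z_+|=|Z_-|=1$ and $W=0$. The initial state is therefore good, and $\Delta_0\asymp\sigma\varepsilon$.

The permutations are independent across epochs. By Lemma 3, the first $K$ stages all succeed with probability at least $(1-e^{-c/p})^K$. On this event, consider an epoch $k$ with $N\le k\le K$. Its stage has scale $A\ge2.6^{\lfloor k/N\rfloor}$, so Lemma 3(a) gives $|s|\ge0.07A$. Since $Ux_{kn}=s-\omega\nu/n$, we get

$$
\Delta_k\ge\frac{\sigma\varepsilon}4|Ux_{kn}|^2\gtrsim6^{\lfloor k/N\rfloor}\Delta_0 .
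$$

For $k\ge C/p^2$, this proves part (a) of Theorem 1.

Taking $K=k$ gives $\mathbb E\Delta_k\ge\big[(1-e^{-c/p})e^{cp^2}\big]^k\Delta_0$. For small $p$, the bracket is at least $e^{cp^2/2}$. This proves part (b). ∎

## C Proof of the Convergence Result (Theorem 2)

Translate so that $f$ has minimum $f(0)=0$. By hypothesis, $\tau$ and $\gamma L$ are below a small absolute constant. We analyze one epoch from a fixed state $(y_0,v_0)$, numbering its steps $m=0,\dots,n-1$. The notation of Appendix B is not used here.

### C.1 A Coupling Lemma

Let $\hat y_m=y_0+b_mv_0$ and $\hat v_m=\beta^mv_0$ be the deterministic path obtained by omitting all gradient updates. Define

$$
\hat g_m=\nabla f(\hat y_m),\qquad d_m=\nabla f(y_m)-\hat g_m,\qquad D=\sum_{m<n}g_m^2,\qquad\hat D=\frac1n\sum_{m<n}|\hat g_m|^2 .
$$

A second subscript denotes a coordinate. Since the indices $i_m$ are distinct, (A.1) gives

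$$
|y_m-\hat y_m|\le2\gamma\sqrt D,\qquad|d_m|\le2\gamma L\sqrt D . \tag{C.1}
$$

**Lemma 4 (Sampled deviations).** *We have $\mathbb E\sum_{m<n}d_{m,i_m}^2\lesssim(\gamma L)^2\,\mathbb ED$. Consequently, $\hat D=(1+O(\gamma L))\,\mathbb ED$.*

*Proof.* Fix $l<m$. Mark by a prime the run in which $i_l$ and $i_m$ are exchanged. This run has the same law as the original one. For $l<j\le m$, put

$$
S_j=g_l^2+(g_l')^2+\sum_{l<k<j}(g_k-g_k')^2 .
$$

By (A.1), $|y_j-y_j'|^2\le4\gamma^2S_j$.

For $l<j<m$, condition on $i_0,\dots,i_{j-1}$ and on $i_m$. This determines $y_j$ and $y_j'$, and leaves $i_j$ uniform on $n-j-1$ indices. Hence

$$
\mathbb ES_{j+1}\le\Big(1+\frac{4\gamma^2L^2}{n-j-1}\Big)\mathbb ES_j .
$$

We have $4\gamma^2L^2\le1/2$ and $\mathbb ES_{l+1}=2\mathbb Eg_l^2$. Multiplying these inequalities gives

$$
\mathbb E|y_m-y_m'|^2\lesssim\gamma^2\sqrt{\frac n{n-m}}\ \mathbb Eg_l^2 . \tag{C.2}
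$$

Since $i_l'=i_m$, the variable $d'_{m,i_m}$ has the law of $d_{m,i_l}$. Therefore

$$
\mathbb Ed_{m,i_m}^2\le2\,\mathbb Ed_{m,i_l}^2+2L^2\,\mathbb E|y_m-y_m'|^2\qquad(l<m).
$$

For $l\ge m$, symmetry gives $\mathbb Ed_{m,i_m}^2=\mathbb Ed_{m,i_l}^2$. Average over all $l$, and use $\sum_ld_{m,i_l}^2=|d_m|^2$ together with (C.1) and (C.2). This yields

$$
\mathbb Ed_{m,i_m}^2\lesssim\frac{(\gamma L)^2}n\sqrt{\frac n{n-m}}\ \mathbb ED .
$$

Summing over $m$ proves the first claim. The second follows from the triangle inequality in $L^2$, because $g_m=\hat g_{m,i_m}+d_{m,i_m}$ and $\mathbb E\sum_m\hat g_{m,i_m}^2=\hat D$. ∎

### C.2 The Energy Inequality

Set

$$
a=\frac18\min\Big\{\tau,\frac{\gamma\mu}\tau\Big\},\qquad\delta=n(1-\beta)-a\beta,\qquad\vartheta=1-\frac\delta n,\qquad\tilde\alpha=\alpha\Big(1+\frac an\Big)+a\gamma .
$$

Then $\tau/2\le\delta\le2\tau$, $\vartheta\ge1/2$ and $\gamma/2\le\tilde\alpha\le\gamma$. Let $u_m=v_m+ay_m$ and $\zeta_m=\vartheta v_m+ay_m$. By (3.1), $u_{m+1}=\zeta_m-\tilde\alpha g_me_{i_m}$. Define the energy, the dissipation and the sampling error by

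$$
V_m=\vartheta f(x_m)+\frac{|u_m|^2}{2\tilde\alpha},\qquad B_m=af(y_m)+\frac{\tau|v_m|^2}{4\gamma},\qquad\xi_m=g_me_{i_m}-\frac1n\nabla f(y_m).
$$

**Lemma 5 (One step).** *For every permutation,*

$$
V_{m+1}-V_m\le-\frac{B_m}n-\Big(\frac12-O(\tau+\gamma L)\Big)\gamma g_m^2-\langle\xi_m,\zeta_m\rangle . \tag{C.3}
$$

*Moreover,*

$$
|v_0|^2+a^2|y_0|^2\lesssim\frac\gamma\tau B_0,\qquad aV_0\lesssim B_0,\qquad B_0\lesssim B_m+\tau\gamma D . \tag{C.4}
$$

*Proof.* Smoothness gives $f(x_{m+1})\le f(y_m)-\gamma(1-\gamma L/2)g_m^2$. Expanding the square gives

$$
\frac{|u_{m+1}|^2}{2\tilde\alpha}=\frac{|\zeta_m|^2}{2\tilde\alpha}-\frac1n\langle\nabla f(y_m),\zeta_m\rangle-\langle\xi_m,\zeta_m\rangle+\frac{\tilde\alpha}2g_m^2 .
$$

Since $v_m/n=y_m-x_m$, strong convexity gives

$$
\frac1n\langle\nabla f(y_m),\zeta_m\rangle\ge\vartheta\big(f(y_m)-f(x_m)\big)+\frac an\Big(f(y_m)+\frac\mu2|y_m|^2\Big).
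$$

Since $\zeta_m=u_m-\delta v_m/n$, we also have

$$
|\zeta_m|^2-|u_m|^2=-\frac\delta n\Big[\Big(2-\frac\delta n\Big)|v_m|^2+2a\langle y_m,v_m\rangle\Big]\le-\frac\delta n\big(|v_m|^2-2a^2|y_m|^2\big).
$$

Combine these four relations, using $\delta a^2/\tilde\alpha\le a\mu/2$ and $\delta/(2\tilde\alpha)\ge\tau/(4\gamma)$. This proves (C.3).

The first bound in (C.4) follows from $|y_0|^2\le2f(y_0)/\mu$ and $a\le\gamma\mu/\tau$. For the other two, smoothness and $|\nabla f|^2\le2Lf$ give

$$
f(x)\le2f(y)+L|x-y|^2\qquad\text{for all }x,y .
$$

Applying this to $(x_0,y_0)$, with $aL\le\tau/\gamma$ and the first bound, gives $aV_0\lesssim B_0$. By (A.1), we have $|v_0|\le2|v_m|+2\gamma\sqrt D$ and $|y_0-y_m|\le|v_0|+2\gamma\sqrt D$. Applying the same inequality to $(y_0,y_m)$ gives the last bound. ∎

### C.3 Bounding the Bias

**Lemma 6 (Bias of one epoch).**

$$
-\mathbb E\sum_{m<n}\langle\xi_m,\zeta_m\rangle\le C\gamma L\sqrt{\frac{\gamma B_0}\tau\,\mathbb ED}+\Big(\frac14+O(\tau+\gamma L)\Big)\gamma\,\mathbb ED .
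$$

*Proof.* By (A.1), we have $\zeta_m=\hat\zeta_m-R_m$, where

$$
\hat\zeta_m=\vartheta\hat v_m+a\hat y_m,\qquad R_m=\sum_{l<m}\big(\vartheta\alpha\beta^{m-l-1}+ah_{m-l}\big)g_le_{i_l}.
$$

The vector $\hat\zeta_m$ is deterministic, and $|\hat\zeta_m|^2\lesssim\gamma B_0/\tau$ by (C.4). Since $i_m$ is uniform, the contribution of $\hat g_m$ to $\xi_m$ has mean zero. Thus

$$
\mathbb E\langle\xi_m,\hat\zeta_m\rangle=\mathbb E\Big[d_{m,i_m}\hat\zeta_{m,i_m}-\frac1n\langle d_m,\hat\zeta_m\rangle\Big].
$$

Sum over $m$ and apply Cauchy–Schwarz, Lemma 4 and (C.1). The result is bounded in absolute value by the first term of the claim.

Next, coordinate $i_m$ of $R_m$ is zero, so $\langle\xi_m,R_m\rangle=-\frac1n\langle\nabla f(y_m),R_m\rangle$. Each coefficient in $R_m$ equals $\gamma(1+O(\tau))$. Let $\hat R_m=\gamma\sum_{l<m}\hat g_{l,i_l}e_{i_l}$. Then $|R_m|\le2\gamma\sqrt D$, and Lemma 4 gives

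$$
\mathbb E|R_m-\hat R_m|^2\lesssim\gamma^2(\tau+\gamma L)^2\,\mathbb ED .
$$

Write $\langle\nabla f(y_m),R_m\rangle=\langle\hat g_m,\hat R_m\rangle+\langle\hat g_m,R_m-\hat R_m\rangle+\langle d_m,R_m\rangle$. Using $\mathbb E\hat R_m=\frac\gamma n\sum_{l<m}\hat g_l$, we obtain

$$
\mathbb E\sum_m\langle\xi_m,R_m\rangle=-\frac\gamma{n^2}\sum_{l<m}\langle\hat g_l,\hat g_m\rangle+O(\tau+\gamma L)\,\gamma\,\mathbb ED .
$$

The first term on the right equals $\frac\gamma{2n^2}\big(\sum_m|\hat g_m|^2-|\sum_m\hat g_m|^2\big)$, which is at most $\gamma\hat D/(2n)$. Since $n\ge2$, Lemma 4 completes the proof. ∎

### C.4 Completing the Proof

Sum (C.3) over the epoch, and apply (C.4) and Lemma 6. For small $\tau$ and $\gamma L$,

$$
\mathbb EV_n\le V_0-cB_0-\frac\gamma8\mathbb ED+C\gamma L\sqrt{\frac{\gamma B_0}\tau\mathbb ED}\le V_0-\Big(c-\frac{C'(\gamma L)^2}\tau\Big)B_0 .
$$

If $\tau/(\gamma L)^2$ is large enough, then (C.4) gives $\mathbb EV_n\le(1-c'a)V_0$. We iterate this over the epochs.

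At initialization, $v_0=0$ and $a^2\le\gamma\mu/64$, so $V_0\le2\Delta_0$. At all times, $f(x_m)\le2V_m$. This proves Theorem 2. ∎

## D Proof of the Complexity Result (Theorem 3)

Let $\gamma=c_0\kappa^{-1/3}/L$ and $\tau=\sqrt{\gamma\mu}=\sqrt{c_0}\,\kappa^{-2/3}$. Then $\tau/(\gamma L)^2=c_0^{-3/2}$. For small $c_0$, Theorem 2 gives $\operatorname{Rate}(\gamma,\tau)\gtrsim\kappa^{-2/3}$.

For the converse, fix any $(\gamma,\tau)$ and let $c_1$ be a small absolute constant. There are three cases.

**Case 1: $\gamma L\ge2$.** Take $f=L|x|^2/2$ and $x_0=e_1$. Only the first coordinate moves. We claim that, whenever it is queried, its position $y$ and velocity $v$ satisfy

$$
|y|\ge1,\qquad yv\ge0,\qquad|v|\le2\alpha|y|/\gamma .
$$

This holds at the first query. Suppose that it holds at some query, with $y>0$ by symmetry. The new velocity lies in $[-\alpha Ly,0]$, and the new value of $x$ is $-(\gamma L-1)y\le-y$. Until the next query, the position does not increase and the speed does not increase. Since $\gamma L\le2(\gamma L-1)$, the claim holds again. Hence $|x_m|\ge1$ for all $m$, and $\operatorname{Rate}(\gamma,\tau)\le0$.

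**Case 2: $\gamma L<2$ and $\max\{\tau,\gamma\mu\}\le c_1(\gamma L)^2$.** For small $c_1$, Theorem 1 applies, and $\operatorname{Rate}(\gamma,\tau)<0$.

**Case 3: $\gamma L<2$, and either $\tau>c_1(\gamma L)^2$ or $\gamma L<1/(c_1\kappa)$.** Take $f=\mu|x|^2/2$ and $x_0=e_1$. For $d\le Kn$, we have $h_d\le2\gamma\min\{K,1/\tau\}$. As long as the first coordinate stays in $[0,1]$, (A.1) bounds its total decrease over $K$ epochs by

$$
2K\gamma\mu\min\{K,1/\tau\}.
$$

Under the first alternative, use $\min\{K,1/\tau\}\le\sqrt{K/\tau}$ to bound this by $2K^{3/2}/(\sqrt{c_1}\,\kappa)$. Under the second, it is at most $2K^2/(c_1\kappa^2)$.

Take $K=2N$ with $N=\lfloor c\kappa^{2/3}\rfloor\ge1$. Both bounds are then at most $1/2$. By induction, the first coordinates of $y_m$ and $x_m$ stay in $[1/2,1]$ for $2N$ epochs.

Let $X_j$ be the expected first coordinate of $x$ after $jN$ epochs. Each epoch multiplies the position and velocity of that coordinate by an independent, identically distributed $2\times2$ matrix. Hence $(X_j)$ satisfies a linear recurrence of order at most two.

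Suppose that $\limsup_j|X_j|^{1/j}\le1/5$. Then every root of its minimal recurrence has modulus at most $1/5$, and so

$$
X_2\le\tfrac25|X_1|+\tfrac1{25}|X_0|<\tfrac12 .
$$

This contradicts $X_2\ge1/2$. Thus $\limsup_j|X_j|^{1/j}>1/5$. Since $\mathbb E\Delta_{jN}\ge\mu X_j^2/2$, we conclude that

$$
\operatorname{Rate}(\gamma,\tau)\le\frac{2\log5}N\lesssim\kappa^{-2/3}.
$$

This completes the proof. ∎
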